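# Sharp Penalty Scaling in a Domain Decomposition Method for Optimization Problems for Elliptic Systems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—The domain decomposition method of Gunzburger and Lee penalizes the $L^2$ norm of the interface jump with a weight $1/\sigma$ and that of the interface flux with a weight $\delta$. We determine how these parameters must be coupled when the constraint is a linear or strongly monotone elliptic system whose measurable coefficients may be design variables. Let $\lambda\le\Lambda$ be the ellipticity bounds and $k=(\sqrt\Lambda-\sqrt\lambda)/(\sqrt\Lambda+\sqrt\lambda)$. For piecewise $C^1$ Lipschitz partitions of a box or a $C^1$ domain, the error in the optimal value is $O\big((\sigma+\delta)(\sigma\delta)^{-s}\big)$ as this quantity tends to zero, for every $s$ between $k^2/(1+k^2)$ and $1/2$. The method therefore converges along $\sigma=\delta^\theta$ if $k^2<\theta<k^{-2}$. If $\theta<k^2$ or $\theta>k^{-2}$ and the interface has a flat piece, it fails for some linear system with sufficiently many components. Counterexamples for scalar equations nearly match this range at low and at high contrast. The main tool is the exact norm of the Helmholtz reflection in a power-weighted $L^2$ space.

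**Keywords**—Nonoverlapping domain decomposition, Optimal design, Measurable coefficients, Weighted estimates, Quasicircles.

## 1. INTRODUCTION

Gunzburger and Lee [1] solve optimization problems for partial differential equations by making the interface flux $g$ an additional control. The subdomain states then solve independent Neumann problems, and one minimizes

$$
\text{objective}\;+\;\frac\delta2\int_{\Gamma_0}|g|^2\;+\;\frac1{2\sigma}\int_{\Gamma_0}|[u]|^2, \tag{1}
$$

where $[u]$ is the jump of the state across the interface $\Gamma_0$. For Poisson's equation they prove convergence when first $\sigma\to0$ and then $\delta\to0$, and they also propose taking $\delta=0$. They intend the method for more realistic problems, and they leave open which interface functional is best. Related methods for simulation problems are studied in [2–5].

We answer both questions for problems in which only the ellipticity bounds $\lambda,\Lambda$ of the coefficients are known. This is the situation in optimal design and in coefficient identification. A difficulty arises from the sum in (1): the optimizer can choose the material near $\Gamma_0$ so that a very small jump has a large and favorable effect on the objective. Set

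$$
K=\sqrt{\frac\Lambda\lambda},\qquad k=\frac{K-1}{K+1},\qquad s_*=\frac{k^2}{1+k^2},\qquad \beta_*=1-2s_*=\frac{2\sqrt{\lambda\Lambda}}{\lambda+\Lambda}. \tag{2}
$$

Our results hold in every dimension $d\ge2$, for partitions of a box or a $C^1$ domain into Lipschitz subdomains with $C^1$ faces. Cross points are allowed. The counterexamples need a flat piece of interface.

- Along $\sigma=\delta^\theta$, the method converges with an explicit rate if $k^2<\theta<k^{-2}$. It can fail if $\theta<k^2$ or $\theta>k^{-2}$. Hence $\theta=1$ is the only exponent that is valid for every contrast $\Lambda/\lambda$.
- For $\sigma=\delta$, the error is $O(\sigma^\beta)$ for every $\beta<\beta_*$, and in general for no $\beta>\beta_*$.
- Without a flux penalty, the $H^s$ norm of the jump is a valid interface functional for $s_*<s<1/2$, and in general is not valid for $s<s_*$.
- Both parameter regimes of [1] can fail for a scalar equation as soon as $\lambda<\Lambda$.

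The convergence results include nonlinear systems. The counterexamples that reach the thresholds are linear systems whose number of components depends on the distance to the threshold. For scalar equations we confine the critical exponent to an explicit interval, which is $[0.666,0.670]$ when $\Lambda/\lambda=100$, but we do not determine it. We do not treat the endpoint exponents or discretization errors.

The results rest on a regularity theorem: the flux of a solution through a $C^1$ hypersurface lies in $H^{-s}$ for all $s>s_*$, and $s_*$ cannot be lowered for systems. That the flux need not be a function is known from Beurling and Ahlfors [6] and Caffarelli, Fabes, and Kenig [7]. An unspecified gain over $H^{-1/2}$ follows from the estimates of Nečas [8] or Meyers [9]. For scalar equations in the plane, the optimal gradient integrability of Astala [10] and Leonetti and Nesi [11], used in place of our Theorem 1, would give the smaller range $k<\theta<1/k$.

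The closest earlier result is Smirnov's bound $1+k^2$ for the dimension of quasicircles [12]; see also [13]. Its proof uses holomorphic motions. Our estimate holds for systems in any dimension and implies that bound. Sharp conditions on $\Lambda/\lambda$ for weights singular at a point are due to Koshelev [14], and weighted estimates for the Beurling transform on a half-plane appear in [15].

Several devices are borrowed. These are Bojarski's Neumann series for the Beltrami equation [16], in the form used for conductivity by Eyre and Milton [17]; the conformal invariance of Riesz potentials, as in [18]; and Babuška's penalty method [19]. One counterexample produces a solution of infinite energy, in the spirit of Serrin [20].

Section 2 treats functional (1), first the convergence theory and then the counterexamples. Section 3 treats functionals without a flux penalty. Section 4 is devoted to scalar equations.

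## 2. OPTIMIZATION WITH A FLUX PENALTY

### 2.1. The Model Problems

Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a rectangular box or a bounded $C^1$ domain, partitioned into finitely many Lipschitz domains $\Omega_i$. We assume that each $\partial\Omega_i$ is the union of the closures of finitely many disjoint *faces*. A face is a relatively open subset of $\partial\Omega_i$, with Lipschitz or empty relative boundary, whose closure lies in a $C^1$ hypersurface. Each face either lies in $\partial\Omega$ or is a face of exactly two subdomains. The faces of the second kind form the interface $\Gamma_0$.

Functions take values in $\mathbb R^m$. Let

$$
X=\{v:\ v|_{\Omega_i}\in H^1(\Omega_i)\text{ for all }i,\quad v=0\text{ on }\partial\Omega\}.
$$

Gradients are taken subdomain by subdomain. On a face shared by $\Omega_i$ and $\Omega_l$ with $i<l$, we put $[v]=v|_{\Omega_i}-v|_{\Omega_l}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. We write $|j|_s^2=\sum_F\|j\|_{H^s(F)}^2$, where the sum is over the faces in $\Gamma_0$. We have $[v]=0$ exactly when $v\in H_0^1(\Omega)$, so the usual compactness argument gives

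$$
\|v\|_X\le C\big(\|\nabla v\|+|[v]|_0\big),\qquad\forall\,v\in X. \tag{3}
$$

Fix $0<\lambda\le\Lambda$. A *law* is a map $a:\Omega\times\mathbb R^{m\times d}\to\mathbb R^{m\times d}$, measurable in $x$, with $a(x,0)=0$, such that all increments $E=\xi-\xi'$ and $J=a(x,\xi)-a(x,\xi')$ satisfy

$$
\Big|J-\frac{\Lambda+\lambda}2E\Big|\le\frac{\Lambda-\lambda}2|E|. \tag{4}
$$

Such a map is Lipschitz and strongly monotone in $\xi$. Condition (4) holds for the gradient of any energy density whose Hessian lies between $\lambda I$ and $\Lambda I$. By a *linear law* we mean $a=A(x)\xi$, where $A(x)$ is a symmetric operator on $\mathbb R^{m\times d}$ with spectrum in $[\lambda,\Lambda]$.

LEMMA 1. *If measurable fields $E,J$ satisfy (4) almost everywhere, then $J=AE$ for some linear law $A$.*

PROOF. Let $D=J-\frac{\Lambda+\lambda}2E$. Where $D=0$, take $A=\frac{\Lambda+\lambda}2I$. Elsewhere take $A=\frac{\Lambda+\lambda}2I+\frac{|D|}{|E|}O$. Here $O$ is the reflection that exchanges $E/|E|$ and $D/|D|$, or the identity if these coincide. ∎

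A *design* is a pair $(a,f)$ consisting of a law and a source $f\in L^2(\Omega)$. Its *state* is the unique $\bar u\in H_0^1(\Omega)$ with

$$
(a(\cdot,\nabla\bar u),\nabla v)=(f,v),\qquad\forall\,v\in H_0^1(\Omega). \tag{5}
$$

Let $\mathcal D$ be any nonempty set of designs, and let

$$
\mathcal J(u,a,f)=\tfrac12\|\mathcal Bu-U\|_Y^2+\mathcal R(a,f).
$$

Here $\mathcal B$ is a bounded linear map from $L^2(\Omega)$ to a Hilbert space $Y$, $U\in Y$, and $\mathcal R:\mathcal D\to[0,\infty)$. We assume that $\|f\|$ is bounded on each sublevel set of $\mathcal R$.

PROBLEM 1. Minimize $\mathcal J(\bar u,a,f)$ over $(a,f)\in\mathcal D$ subject to (5).

We call $(u,g)\in X\times L^2(\Gamma_0)$ *admissible* for $(a,f)$ if it solves the subdomain Neumann problems

$$
(a(\cdot,\nabla u),\nabla v)=(f,v)+(g,[v])_{\Gamma_0},\qquad\forall\,v\in X. \tag{6}
$$

For $\sigma,\delta\in(0,1]$, put

$$
P=\frac\delta2|g|_0^2+\frac1{2\sigma}|[u]|_0^2,\qquad\ell=\sqrt{\sigma\delta}.
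$$

PROBLEM 2. Minimize $\mathcal E=\mathcal J(u,a,f)+P$ over $(a,f)\in\mathcal D$ and admissible $(u,g)$.

We denote the two infima by $V_0$ and $V_{\sigma,\delta}$. They need not be attained. The problem of [1] has two subdomains, $a(x,\xi)=\xi$, $\mathcal B=I$, and $\mathcal R=\frac\gamma2\|f\|^2$.

### 2.2. The Weighted Norm of the Helmholtz Reflection

Let $\mathcal C$ be the Fourier multiplier on $\mathbb R$ with symbol $(1+i\eta)/(1-i\eta)$, so that $\mathcal C(\varphi-\varphi')=\varphi+\varphi'$.

LEMMA 2. *For $0<|\beta|<1$, the operators $\mathcal C$ and $\mathcal C^{-1}$ have norm $\sqrt{(1+|\beta|)/(1-|\beta|)}$ on $L^2(\mathbb R,|y|^{-\beta}dy)$.*

PROOF. Since $\mathcal C^*=\mathcal C^{-1}$ in $L^2(\mathbb R)$, duality reduces the claim to $\beta>0$. The Fourier transform of $|y|^{-\beta}$ is then a positive multiple of $|\eta|^{\beta-1}$. For a Schwartz function $h$, this gives

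$$
\int|h|^2|y|^{-\beta}dy=c\iint\hat h(\eta)\overline{\hat h(\eta')}\,|\eta-\eta'|^{\beta-1}d\eta\,d\eta'.
$$

Substitute $\eta=\tan t$ with $|t|<\pi/2$, and expand

$$
p(t)=\hat h(\tan t)(\cos t)^{-1-\beta}=\sum_{n\in\mathbb Z}p_ne^{2int}.
$$

Because $\tan t-\tan t'=\sin(t-t')/(\cos t\cos t')$, we obtain

$$
\int|h|^2|y|^{-\beta}dy=c\iint p(t)\overline{p(t')}\,|\sin(t-t')|^{\beta-1}dt\,dt'=c\pi\sum_nc_n|p_n|^2,
$$

where $c_n=c_{-n}=\int_0^\pi(\sin t)^{\beta-1}\cos 2nt\,dt$.

Integrating the derivative of $(\sin t)^\beta\cos(2n+1)t$ over $(0,\pi)$ gives $\beta(c_n+c_{n+1})=(2n+1)(c_n-c_{n+1})$. Hence

$$
\frac{c_{n+1}}{c_n}=\frac{2n+1-\beta}{2n+1+\beta},\qquad n\ge0.
$$

The $c_n$ are therefore positive and bounded, and the largest ratio of two neighbors is $c_0/c_{\pm1}=(1+\beta)/(1-\beta)$.

The symbol of $\mathcal C^{\pm1}$ is $e^{\pm2it}$, so $\mathcal C^{\pm1}$ shifts the sequence $(p_n)$ by one place. This proves the upper bound. For the lower bound, let $p\in C_c^\infty(-\pi/2,\pi/2)$ tend to $e^{\mp2it}$ in $L^2$. ∎

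Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. The *Helmholtz reflection* $S$ is the isometry of $L^2(\mathbb R^d;\mathbb R^{m\times d})$ that equals $I$ on gradients and $-I$ on divergence-free fields.

LEMMA 3. *For $0<\beta<1$ and $H\in L^2(\mathbb R^d;\mathbb R^{m\times d})$,*

$$
\int|SH|^2|y|^{-\beta}dx\le\frac{1+\beta}{1-\beta}\int|H|^2|y|^{-\beta}dx.
$$

PROOF. On each row of $H$, the operator $S$ has the symbol $2\zeta\zeta^{T}/|\zeta|^2-I$, where $\zeta=(\xi,\eta)$. For $\xi\ne0$, let $e_\pm=(\xi/|\xi|,\pm i)/\sqrt2$. The symbol acts by

$$
e_\pm\mapsto\frac{|\xi|\pm i\eta}{|\xi|\mp i\eta}\,e_\mp,
$$

and as $-I$ on the orthogonal complement of $e_+$ and $e_-$. This orthogonal splitting does not depend on $\eta$.

After a Fourier transform in $x'$, each component is thus acted on by $-I$ or by a dilate of $\mathcal C^{\pm1}$. Dilation does not change the operator norm for a power weight. Apply Lemma 2 for each $\xi$ and integrate in $\xi$. ∎

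### 2.3. The Regularity of Interface Fluxes

THEOREM 1. *Let $s_*<s<1/2$. Let $A$ be a linear law, let $h\in L^2(\Omega)$, and let $z\in H_0^1(\Omega)$ solve $-\operatorname{div}(A\nabla z)=h$. For every compact subset $\Sigma$ of a $C^1$ hypersurface,*

$$
\int_\Omega\operatorname{dist}(x,\Sigma)^{2s-1}|\nabla z|^2dx\le C\|h\|^2. \tag{7}
$$

*Moreover,*

$$
|(A\nabla z,\nabla v)-(h,v)|\le C\|h\|\,|[v]|_s,\qquad\forall\,v\in X. \tag{8}
$$

*The constants depend only on $s$, $\lambda$, $\Lambda$, and the geometry.*

PROOF. Put $\beta=1-2s$. The assumption $s>s_*$ is equivalent to

$$
k^2\,\frac{1+\beta}{1-\beta}<1. \tag{9}
$$

*Step 1: the whole space.* Let $E,J\in L^2(\mathbb R^d)$, where $E$ is a gradient, $\operatorname{div}J=0$, and $J=AE+G$. We claim that

$$
\int|E|^2|y|^{-\beta}\le C\int|G|^2|y|^{-\beta}. \tag{10}
$$

After dividing $A$, $J$, and $G$ by $\sqrt{\lambda\Lambda}$, we may assume that the spectrum of $A$ lies in $[1/K,K]$. Then $\mathcal M=(I-A)(I+A)^{-1}$ has pointwise norm at most $k$.

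Let $H=E+J$. We have $E=(I+A)^{-1}(H-G)$ and $SH=E-J=\mathcal MH-(I+\mathcal M)G$. Since $S^2=I$, it follows that

$$
H=-\sum_{n\ge0}(S\mathcal M)^nS(I+\mathcal M)G\qquad\text{in }L^2.
$$

If the right side of (10) is finite, then by Lemma 3 and (9) the series also converges geometrically in the weighted norm. This proves (10).

*Step 2: localization.* We have $\|z\|_{H^1}\le C\|h\|$, so it suffices to prove (7) near each point of $\Sigma\cap\overline\Omega$.

A $C^1$ hypersurface can be flattened locally by a $C^1$ diffeomorphism whose derivative is as close to an orthogonal matrix as we wish. This preserves the symmetry of $A$ and changes its bounds by factors close to $1$. Hence (9) persists on a sufficiently small neighborhood.

If the point lies on $\partial\Omega$, we first flatten $\partial\Omega$, extend $z$ and $h$ by odd reflection, and conjugate $A$ by the reflection. For a box we reflect in each side through the point. In either case the system then holds in a full neighborhood of the point.

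We next flatten the hypersurface containing $\Sigma$, or its image under the first change of variables. It remains to bound $\int|\nabla(\chi z)|^2|y|^{-\beta}$ for a cutoff $\chi$ supported in a ball $B$ in which the system holds. Extend $A$ outside $B$ by a multiple of $I$.

The function $\operatorname{div}(\chi A\nabla z)=-\chi h+(A\nabla z)\nabla\chi$ lies in $L^2(B)$ and has mean zero. It is therefore the divergence of some $G_1\in H_0^1(B)$ with $\|G_1\|_{H^1}\le C\|h\|$. Apply (10) with

$$
E=\nabla(\chi z),\qquad J=\chi A\nabla z-G_1,\qquad G=-A(z\otimes\nabla\chi)-G_1.
$$

The $L^2$ norms of an $H^1$ function on the planes $y=\text{const}$ are uniformly bounded, and $\beta<1$. Thus $\int|G|^2|y|^{-\beta}\le C\|h\|^2$, which proves (7).

*Step 3: the flux.* Every $\phi\in H^{1/2}(\partial\Omega_i)$ has an extension $w\in H^1(\Omega_i)$ with

$$
\int_{\Omega_i}\big(\operatorname{dist}(x,\partial\Omega_i)^{1-2s}|\nabla w|^2+|w|^2\big)\le C\|\phi\|^2_{H^s(\partial\Omega_i)}.
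$$

In a half-space one takes $\hat w(\xi,y)=e^{-(1+|\xi|)y}\hat\phi(\xi)$. The general case follows by bi-Lipschitz charts and a partition of unity.

The flux $\langle g_i,\phi\rangle=\int_{\Omega_i}(A\nabla z\cdot\nabla w-h\cdot w)$ does not depend on the extension. By (7), applied to the closure of each face, $g_i$ extends to a functional on $H^s(\partial\Omega_i)$ of norm at most $C\|h\|$.

Since $s<1/2$, the space $H^s(\partial\Omega_i)$ is the product of the spaces $H^s(F)$ over its faces, and compactly supported Lipschitz functions are dense in each factor [21, Section 1.4]. Testing the equation with extensions of such functions shows that the two fluxes on a shared face are opposite. Summing $\langle g_i,v|_{\Omega_i}\rangle$ over $i$ gives (8). ∎

### 2.4. Convergence with Vanishing Parameters

LEMMA 4. *Let $s_*<s<1/2$, and let $(u,g)$ be admissible for a design $(a,f)$ with state $\bar u$. Put $e=u-\bar u$, $j=[u]$, and $\mathcal N^2=\|\nabla e\|^2+\ell^{-1}|j|_0^2$. Then*

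$$
\|e\|\le C|j|_s\le C\ell^{1/2-s}\mathcal N, \tag{11}
$$

$$
\lambda\|\nabla e\|^2\le(g,j)_{\Gamma_0}+C\ell^{1/2-s}\|f\|\,\mathcal N, \tag{12}
$$

$$
\|e\|\le C(\sigma\ell^{-2s}P)^{1/2}+C\ell^{1-2s}\|f\|. \tag{13}
$$

*The first inequality in (11) requires (6) only for $v\in H_0^1(\Omega)$.*

PROOF. By Lemma 1, $a(\cdot,\nabla u)-a(\cdot,\nabla\bar u)=A\nabla e$ for a linear law $A$. Let $z\in H_0^1(\Omega)$ solve $-\operatorname{div}(A\nabla z)=e$. By symmetry, (5), and (6), we have $(A\nabla z,\nabla e)=0$. Then (8) with $v=e$ gives $\|e\|^2\le C\|e\||j|_s$.

Interpolation, the trace theorem, and (3) give

$$
|j|_s\le C|j|_0^{1-2s}\|e\|_X^{2s}\le C\ell^{1/2-s}\mathcal N.
$$

This proves (11).

Taking $v=e$ in (6) yields

$$
(A\nabla e,\nabla e)=(g,j)_{\Gamma_0}-\big\{(a(\cdot,\nabla\bar u),\nabla e)-(f,e)\big\}.
$$

By Lemma 1, $a(\cdot,\nabla\bar u)=\bar A\nabla\bar u$ for another linear law $\bar A$. Hence (8) bounds the expression in braces by $C\|f\||j|_s$, and (12) follows.

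Finally, $\frac12(\ell|g|_0^2+\ell^{-1}|j|_0^2)=\sigma P/\ell$. So (12) and Young's inequality give $\mathcal N^2\le C(\sigma P/\ell+\ell^{1-2s}\|f\|^2)$. Inserting this in (11) gives (13). ∎

THEOREM 2. *Let $s_*<s<1/2$, and suppose that*

$$
\varepsilon:=\frac{\sigma+\delta}{(\sigma\delta)^s}\le1.
$$

*Then $|V_{\sigma,\delta}-V_0|\le C\varepsilon$. If a design in $\mathcal D$ and an admissible pair satisfy $\mathcal E\le V_{\sigma,\delta}+\varepsilon$, then the state $\bar u$ of that design satisfies*

$$
\mathcal J(\bar u,a,f)\le V_0+C\varepsilon,\qquad\|u-\bar u\|\le C\varepsilon.
$$

*The constant $C$ is independent of $\sigma$ and $\delta$. In particular, $V_{\delta^\theta,\delta}\to V_0$ as $\delta\to0$ whenever $k^2<\theta<k^{-2}$.*

PROOF. Each of $\sigma\ell^{-2s}$, $\delta\ell^{-2s}$, and $\ell^{1-2s}$ is at most $\varepsilon$.

Choose a design with $\mathcal J(\bar u,a,f)\le V_0+\varepsilon$. Then $\|f\|\le C$. By (3) and strong monotonicity, there is a $u\in X$ with

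$$
(a(\cdot,\nabla u),\nabla v)+\ell^{-1}([u],[v])_{\Gamma_0}=(f,v),\qquad\forall\,v\in X.
$$

This $u$ is admissible with $g=-j/\ell$, and (12) gives $\mathcal N\le C\ell^{1/2-s}$. Hence

$$
\|e\|\le C\ell^{1-2s},\qquad P=\sigma^{-1}|j|_0^2\le C\sigma^{-1}\ell^{2-2s}=C\delta\ell^{-2s}.
$$

It follows that $V_{\sigma,\delta}\le V_0+C\varepsilon$.

Now take any design and admissible pair with $\mathcal E\le V_{\sigma,\delta}+\varepsilon$. Then $\mathcal E\le C$, so $\|\mathcal Bu-U\|_Y$, $\|f\|$, and $\|\bar u\|$ are bounded. By (13),

$$
\mathcal J(\bar u,a,f)-\mathcal J(u,a,f)\le C\|e\|\le C(\varepsilon P)^{1/2}+C\varepsilon\le\tfrac12P+C\varepsilon.
$$

Therefore

$$
V_0+\tfrac12P\le\mathcal J(\bar u,a,f)+\tfrac12P\le V_{\sigma,\delta}+C\varepsilon\le V_0+C\varepsilon.
$$

This proves the assertions about $V_{\sigma,\delta}$ and $\mathcal J$, and it shows that $P\le C\varepsilon$. Then (13) gives $\|e\|\le C\varepsilon$.

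For $\sigma=\delta^\theta$, we have $\varepsilon\to0$ if $s<\min(1,\theta)/(1+\theta)$. Such an $s>s_*$ exists exactly when $k^2<\theta<k^{-2}$. ∎

### 2.5. Failure Outside the Range

Assume now that $\lambda<\Lambda$ and that $\Gamma_0$ has a *flat piece*. This means that, in suitable coordinates, some ball $B_0\subset\Omega$ centered at the origin meets the subdomain boundaries in $B_0\cap\{y=0\}$, and that this set lies in one face.

We construct the examples with $\lambda\Lambda=1$. For other bounds, multiply the laws, sources, and fluxes by $\sqrt{\lambda\Lambda}$. With this normalization, (4) is equivalent to

$$
Q(E,J):=2E\cdot J-\beta_*(|E|^2+|J|^2)\ge0.
$$

The form $Q$ is a sum over the components of the system, so a deficit in one component can be offset by a surplus in another.

We put $\nabla^\perp\psi=(-\partial_y\psi,0,\dots,0,\partial_1\psi)$, which is divergence free, and we identify $\mathbb C$ with $\mathbb R^2$. Given a real $\varphi\in C_c^\infty(-R,R)$ and $r,\tau>0$, set $\omega_n=e^{n\tau}$ and

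$$
\begin{aligned}
w_n&=\omega_n^{r-1}e^{i\omega_nx_1}\big(\varphi(\omega_ny),\ \varphi(-\omega_ny)\big),\\
\psi_n&=-i\omega_n^{r-1}e^{i\omega_nx_1}\big(\varphi(\omega_ny),\ -\varphi(-\omega_ny)\big).
\end{aligned}
$$

For a positive integer $M$, define $W$ and $\Psi$, with values in $(\mathbb C^2)^M$, as follows. Their $l$th blocks are the sums of the $w_n$ and of the $\psi_n$, respectively, over all $n\ge0$ with $n\equiv l\pmod M$.

LEMMA 5. *Let $0<r<s_*$ or $1-s_*<r<1$. One can choose $\varphi$, $\tau$, and $M$, with $\varphi(0)\ne0$, so that $W$ and $\Psi$ are bounded and, for $y\ne0$,*

$$
|\nabla W|+|\nabla\Psi|\le C|y|^{-r},\qquad Q(\nabla W,\nabla^\perp\Psi)\ge|y|^{-2r}-C. \tag{14}
$$

PROOF. The series converge uniformly because $r<1$. The gradients of $w_n$ and $\psi_n$ are $O(\omega_n^r)$ and vanish for $\omega_n|y|\ge R$. This gives the first inequality in (14).

Put $\beta=1-2r$, so that $|\beta|>\beta_*$. By Lemma 2, some Schwartz function $\varphi$ satisfies

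$$
(1-\beta_*)\int|\varphi+\varphi'|^2|y|^{-\beta}>(1+\beta_*)\int|\varphi-\varphi'|^2|y|^{-\beta}.
$$

Its real or its imaginary part does so too. After a truncation and a small perturbation, $\varphi$ is real, compactly supported, and nonzero at $0$. The inequality says that

$$
\int q(y)|y|^{2r-1}dy>0,\qquad\text{where }q=2\varphi\varphi'-\beta_*(\varphi^2+\varphi'^2).
$$

A direct calculation gives $Q(\nabla w_n,\nabla^\perp\psi_n)=2\omega_n^{2r}\big(q(\omega_ny)+q(-\omega_ny)\big)$. With $\rho(t)=e^{2rt}\big(q(e^t)+q(-e^t)\big)$, we obtain

$$
\sum_{n\in\mathbb Z}Q(\nabla w_n,\nabla^\perp\psi_n)=2|y|^{-2r}\sum_{n\in\mathbb Z}\rho(n\tau+\log|y|).
$$

The last sum is at least $\tau^{-1}\int\rho-\int|\rho'|$, and $\int\rho=\int q|y|^{2r-1}dy>0$. Fix $\tau$ so small that this lower bound is at least $1$. The terms with $n<0$ have a uniformly bounded sum, so omitting them costs only a constant.

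It remains to bound the cross terms between modes in the same block. Their indices differ by multiples of $M$, so their total is at most

$$
C\sum_{\omega_n|y|<R}\omega_n^{2r}\sum_{l\ge1}e^{-rlM\tau}\le C'e^{-rM\tau}|y|^{-2r},
$$

with $C'$ independent of $M$. Taking $M$ large proves (14). ∎

Fix $\chi\in C_c^\infty(B_0)$ with $0\le\chi\le1$ and $\chi=1$ near the origin.

LEMMA 6. *Let $w,\psi$ be smooth for $y\ne0$, with $|w|+|\psi|\le C_0$ and*

$$
Q(\nabla w,\nabla^\perp\psi)\ge C_0^{-1}\big(|\nabla w|^2+|\nabla^\perp\psi|^2\big)-C_0. \tag{15}
$$

*Then there are a scalar $b\in C_c^\infty(B_0)$, depending on $w,\psi$ only through $C_0$, and a linear law $A$ such that*

$$
A\nabla(\chi w,b)=(\nabla^\perp(\chi\psi),\nabla b)\qquad\text{a.e. in }\Omega.
$$

PROOF. The pair $(\nabla(\chi w),\nabla^\perp(\chi\psi))$ differs from $\chi(\nabla w,\nabla^\perp\psi)$ by a bounded field. By (15) and Young's inequality, its value of $Q$ is at least $-C_1$. That value is zero outside $\operatorname{supp}\chi$.

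Choose $b$ equal to a large multiple of $x_1$ on $\operatorname{supp}\chi$. Since $Q(\nabla b,\nabla b)=2(1-\beta_*)|\nabla b|^2$, the total value of $Q$ is then nonnegative. Apply Lemma 1. ∎

Let $(A,f_0)$ be a design with a linear law and state $z$. Its flux $\bar g$ is defined by

$$
\langle\bar g,[v]\rangle=(A\nabla z,\nabla v)-(f_0,v),\qquad v\in X.
$$

We call the design *$s$-rough* if $\bar g\notin H^{-s}_{\rm loc}(\Gamma_0\cap B_0)$. The next lemma shows that $s_*$ cannot be lowered in Theorem 1.

LEMMA 7. *For every $0<s<s_*$, there is an $s$-rough design for some $m$.*

PROOF. Take $s<r<s_*$ in Lemma 5. Since $r<1/2$, the series for $W$ and $\Psi$ converge in $H^1_{\rm loc}$. By (14), Lemma 6 applies to them. Thus $z=(\chi W,b)$ is the state of a linear law with source $f_0=(0,-\Delta b)$.

Near the origin, one complex component of $\bar g$ is

$$
\pm\varphi(0)\sum_{n\ge0,\ M|n}\omega_n^re^{i\omega_nx_1}.
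$$

Pair it with $j_n=\zeta(x')e^{i\omega_nx_1}$, where $M|n$ and $\zeta\ge0$ is a nonzero smooth function with small support. The frequencies are lacunary and $\hat\zeta$ decays rapidly, so the pairing is $\pm\varphi(0)\omega_n^r\int\zeta+o(1)$. On the other hand, $|j_n|_s\le C\omega_n^s$. ∎

LEMMA 8. *Let $(A,f_0)$ be $s$-rough, with $0<s<1/2$. There is a positive nonincreasing function $\Phi$ with the following properties.*

1. *For every $0\le s'<s$, $\ \limsup_{\ell\to0}\ell^{2s'}\Phi(\ell)=\infty$.*
2. *Every pair admissible for $(A,\alpha f_0)$, $\alpha\in\mathbb R$, has $P\ge\frac12\alpha^2\delta\,\Phi(\ell)$.*
3. *Some pair admissible for $(A,0)$ has $(f_0,u)=1$ and $P=1/(2\sigma\Phi(\ell))$.*

PROOF. The space $Z=\{[v]:v\in X\}$ is dense in $L^2(\Gamma_0)$. For $j\in Z$, let $e_j$ minimize $(A\nabla v,\nabla v)$ among all $v\in X$ with $[v]=j$. By (3), the form $(A\nabla e_j,\nabla e_{j'})$ with domain $Z$ is closed. Let $T\ge0$ be its self-adjoint operator.

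By the spectral theorem, we may identify $L^2(\Gamma_0)$ with a space $L^2(\mu)$ on which $T$ is multiplication by a function $t\ge0$. Then $\bar g\in Z'$ is a function with $\int\bar g^2(1+t)^{-1}d\mu<\infty$. Define

$$
\Phi(\ell)=\int\frac{\bar g^2}{1+\ell^2t^2}\,d\mu.
$$

Suppose that property 1 fails for some $s'$. Then $\int_{t\le L}\bar g^2d\mu\le CL^{2s'}$ for $L\ge1$, and so $\int\bar g^2(1+t)^{-2s}d\mu<\infty$. For a smooth cutoff $\zeta$ on the flat piece, it follows that

$$
|\langle\bar g,\zeta\phi\rangle|\le C|(1+T)^s(\zeta\phi)|_0\le C\|\phi\|_{H^s(\mathbb R^{d-1})}.
$$

The last inequality is clear for the exponent $0$, follows from the extension theorem for the exponent $1/2$, and holds for $s$ by interpolation. This contradicts roughness.

The pairs admissible for $(A,\alpha f_0)$ are $u=\alpha z+e_j$, $g=\alpha\bar g+Tj$, for those $j\in Z$ that make $g$ square integrable. Property 2 follows by integrating the pointwise inequality

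$$
\delta(\alpha\bar g+tj)^2+\sigma^{-1}j^2\ge\frac{\delta\alpha^2\bar g^2}{1+\sigma\delta t^2}.
$$

For property 3, take $\alpha=0$ and $j=-\bar g/\big((1+\ell^2t^2)\Phi(\ell)\big)$, which lies in the domain of $T$. Since $(A\nabla z,\nabla e_j)=0$, we have $(f_0,e_j)=-\langle\bar g,j\rangle=1$. Also $2\sigma P=\int(1+\ell^2t^2)j^2d\mu=1/\Phi(\ell)$. ∎

THEOREM 3. *Let $\lambda<\Lambda$, and let $\Gamma_0$ have a flat piece. In each of the following cases there are an $m$ and an instance of Problem 1, with linear laws and $\mathcal J=\frac12\|u-U\|^2$, for which the stated conclusion holds.*

*(a) If $0<\theta<k^2$, then $V_0>0$ but $V_{\delta^\theta,\delta}\to0$ as $\delta\to0$.*

*(b) If $\theta>k^{-2}$, then $V_0=0$ but $\limsup_{\delta\to0}V_{\delta^\theta,\delta}>0$.*

*(c) If $0<s<s_*$, then $|V_{\sigma,\sigma}-V_0|/\sigma^{1-2s}$ is unbounded as $\sigma\to0$.*

PROOF. Along $\sigma=\delta^\theta$ we have

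$$
\sigma=\ell^{2\theta/(1+\theta)},\qquad\delta=\ell^{2/(1+\theta)}. \tag{16}
$$

(a) Choose $s$ with $\theta/(1+\theta)<s<s_*$, and take $r=1-s$ in Lemma 5. Let $W^N,\Psi^N$ be the sums restricted to $n\le N$. With $\omega=\omega_N$, add one complex component

$$
w_*=L\omega^{r-1}\operatorname{sgn}(y)\,e^{i\omega x_1-\omega|y|},\qquad\psi_*=iL\omega^{r-1}e^{i\omega x_1-\omega|y|}.
$$

The function $\psi_*$ is continuous, and $\nabla w_*=\nabla^\perp\psi_*$ for $y\ne0$. So this component contributes $2(1-\beta_*)|\nabla w_*|^2$ to $Q$.

For $|y|\ge R/\omega$, the truncated sums agree with $W,\Psi$. For $|y|\le R/\omega$, their gradients are at most $C\omega^r$, while $|\nabla w_*|\ge Le^{-R}\omega^r$. For a large fixed $L$, the functions $w=(W^N,w_*)$ and $\psi=(\Psi^N,\psi_*)$ therefore satisfy the hypotheses of Lemma 6 with $C_0$ independent of $N$.

We obtain linear laws $A^N$ and functions $u^N=(\chi W^N,\chi w_*,b)\in X$, with $b$ independent of $N$. The field $A^N\nabla u^N$ is piecewise smooth and has a continuous normal component. Hence $u^N$ is admissible for $(A^N,f_0)$, where $f_0=(0,0,-\Delta b)$, with a flux $g^N$ that satisfies

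$$
|g^N|_0\le C\omega^{1-s},\qquad[u^N]=\big(0,\ \pm2L\omega^{-s}\chi e^{i\omega x_1},\ 0\big). \tag{17}
$$

Let $\mathcal D$ consist of all linear laws, each with the source $f_0$. Let $U=(\chi W,0,b)$, the uniform limit of the $u^N$. Choosing $N$ so that $\omega_N$ is comparable to $1/\ell$, we get $P\le C\ell^{2s}/\sigma$, which tends to zero by (16). Thus $V_{\delta^\theta,\delta}\to0$.

Since $Q(E,J)\le|E|^2/\beta_*$ and $2r>1$, (14) shows that $U\notin H^1(\Omega)$. The states of the designs in $\mathcal D$ lie in a closed ball of $H_0^1(\Omega)$, and that ball is closed in $L^2(\Omega)$. Hence $V_0>0$.

(b) Choose $s$ with $1/(1+\theta)<s<s_*$, and let $(A,f_0)$ be $s$-rough with state $z$. Take $\mathcal D=\{(A,\alpha f_0):0\le\alpha\le1\}$ and $U=z$. Then $V_0=0$, attained at $\alpha=1$.

By (16) and Lemma 8, $\delta\Phi(\ell)\to\infty$ along a sequence $\delta\to0$. We have $V_{\sigma,\delta}\le\frac12\|z\|^2$, so near-minimizers of Problem 2 have bounded $P$. Property 2 of Lemma 8 then forces $\alpha\to0$ along the sequence.

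Since $\sigma\le\ell$, estimate (13), used with any exponent in $(s_*,1/2)$, gives $\|u-\alpha z\|\to0$. Thus $V_{\sigma,\delta}\to\frac12\|z\|^2>0$ along the sequence.

(c) Let $(A,f_0)$ be $s''$-rough with $s<s''<s_*$. Take $\mathcal D=\{(A,f_0)\}$ and $U=z$. Then $V_0=0$ and $V_{\sigma,\sigma}\ge\frac12\sigma\Phi(\sigma)$. Apply property 1 of Lemma 8. ∎

REMARK. The two failures have different causes. For $\theta<k^2$, the method reaches a target that no true state approaches. For $\theta>k^{-2}$, the penalties drive it away from the optimal design.

## 3. OPTIMIZATION WITHOUT A FLUX PENALTY

We now set $\delta=0$ and ask how strong the norm of the jump must be. Since the flux no longer enters the functional, we require only that the subdomain fluxes agree:

$$
(a(\cdot,\nabla u),\nabla v)=(f,v),\qquad\forall\,v\in H_0^1(\Omega). \tag{18}
$$

PROBLEM 3. Minimize $\mathcal F=\mathcal J(u,a,f)+\frac1{2\sigma}|[u]|_s^2$ over $(a,f)\in\mathcal D$ and $u\in X$ subject to (18).

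Denote the infimum by $V'_\sigma$. The interface term in [1, Section 3] has $s=0$.

THEOREM 4. *If $s_*<s<1/2$, then $0\le V_0-V'_\sigma\le C\sigma$.*

*If $0\le s<s_*$ and $\Gamma_0$ has a flat piece, then for some $m$ there is an instance, with linear laws and $\mathcal J=\frac12\|u-U\|^2$, such that $V'_\sigma=0<V_0$ for every $\sigma>0$. This remains true if $|\cdot|_s$ is replaced by the Hölder norm of exponent $s$, or by the maximum norm when $s=0$.*

PROOF. True states satisfy (18), so $V'_\sigma\le V_0$. Let $s>s_*$ and $\mathcal F\le V_0+1$. The first inequality in (11) gives

$$
V_0\le\mathcal J(\bar u,a,f)\le\mathcal J(u,a,f)+C|[u]|_s\le\mathcal F+C\sigma.
$$

For $s<s_*$, use the instance in the proof of Theorem 3(a) with $r=1-s''$, where $s<s''<s_*$. By (17), the jumps $[u^N]$ are $O(\omega_N^{s-s''})$ in each of the norms named, while $u^N\to U$. ∎

## 4. SCALAR EQUATIONS

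The convergence results above include the case $m=1$. To see how close to sharp they are in that case, let $D(k)$ be the supremum of the Hausdorff dimensions of the images of a line under $K$-quasiconformal maps of the plane. It is known that $D(k)\ge1+0.879k^2$ for small $k$ [22], and hence $D(k)>1$ for every $k>0$. Put

$$
\theta_1=\max\Big\{D(k)-1,\ \frac{K-2}{K+2}\Big\}>0.
$$

THEOREM 5. *Let $m=1$ and $\lambda<\Lambda$, and let $\Gamma_0$ have a flat piece.*

*(a) If $0<\theta<\theta_1$, there is an instance with a linear law, in which $\mathcal B$ is a single linear measurement, such that $\liminf_{\delta\to0}V_{\delta^\theta,\delta}=0<V_0$. In this instance $\lim_{\delta\to0}V_{\sigma,\delta}=0$ for every fixed $\sigma$.*

*(b) If $\theta>1/\theta_1$, there is an instance with a linear law and $\mathcal B=I$ such that $\limsup_{\delta\to0}V_{\delta^\theta,\delta}>0=V_0$. In this instance $\lim_{\sigma\to0}V_{\sigma,\delta}$ is positive and independent of $\delta$.*

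PROOF. We first construct a scalar $s$-rough design for every

$$
0<s<\frac{\theta_1}{1+\theta_1}=\max\Big\{1-\frac1{D(k)},\ \frac12-\frac1K\Big\}.
$$

We claim that some $K$-quasiconformal map $F$ has $F|_{\mathbb R}\notin H^{1-s}_{\rm loc}$. If $s<\frac12-\frac1K$, take $F(\zeta)=\zeta|\zeta|^{1/K-1}$.

For the other case, suppose that $F|_{\mathbb R}\in H^{1-s}_{\rm loc}$, and divide a unit interval into $n$ equal parts $I_l$. The Sobolev embedding on each part gives $\sum_l(\operatorname{diam}F(I_l))^2\le Cn^{2s-1}$. By Hölder's inequality,

$$
\sum_l(\operatorname{diam}F(I_l))^{1/(1-s)}\le C.
$$

Thus $\dim F(\mathbb R)\le1/(1-s)$. If $s<1-1/D(k)$, this fails for some $F$, which proves the claim.

After a translation, $F|_{\mathbb R}$ is not of class $H^{1-s}$ on any neighborhood of $0$. Restrict the Beltrami coefficient of $F$ to a small disc about $0$ and solve the Beltrami equation [16]. The new map differs from $F$ on the disc by composition with a conformal map, so it has the same property. We may therefore assume that $F=F_1+iF_2$ is conformal outside the disc.

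In the variables $(x_1,y)$, the matrix $A=(\det DF)(DF^TDF)^{-1}$ is symmetric, has spectrum in $[1/K,K]$, and equals $I$ outside the disc. It satisfies

$$
A\nabla F_1=-\nabla^\perp F_2,\qquad A\nabla F_2=\nabla^\perp F_1.
$$

Extend $A$ by the identity in the remaining variables, and put

$$
z_l=\chi_1(x_1,y)\,\chi_2(x_2,\dots,x_{d-1})\,F_l,\qquad l=1,2.
$$

Here the cutoff $\chi_1$ equals $1$ near the closed disc, $\chi_2$ equals $1$ near $0$, and their product is supported in $B_0$. The factor $\chi_2$ is absent if $d=2$. Then $\operatorname{div}(A\nabla z_l)$ is bounded. Near the origin, the fluxes of $z_1$ and $z_2$ are $\pm\partial_1F_2(\cdot,0)$ and $\pm\partial_1F_1(\cdot,0)$. At least one of them is not in $H^{-s}_{\rm loc}$. This gives an $s$-rough design $(A,f_0)$ with state $z$.

For (a), choose $s>\theta/(1+\theta)$, and take $\mathcal D=\{(A,0)\}$ and $\mathcal J=\frac12\big((f_0,u)-1\big)^2$. Then $V_0=\frac12$. By Lemma 8, $V_{\sigma,\delta}\le1/(2\sigma\Phi(\ell))$. Both assertions follow from (16) and the growth of $\Phi$.

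For (b), choose $s>1/(1+\theta)$ and repeat the proof of Theorem 3(b). That proof also applies when $\delta$ is fixed and $\sigma\to0$, because $\Phi(\ell)\to\infty$. The limit is then $\frac12\|z\|^2$. ∎

REMARK. By Theorem 1, no design is $s$-rough for $s>s_*$. The construction above therefore gives $1-1/D(k)\le s_*$, which is Smirnov's inequality $D(k)\le1+k^2$ [12].

For scalar equations the critical exponent thus lies between $\theta_1$ and $k^2$. At low contrast, $\theta_1\ge0.879k^2$. At any contrast,

$$
0\le k^2-\theta_1\le\frac4{(K+1)^2(K+2)}.
$$

Table 1 gives some values. Ivrii [23] showed that $D(k)<1+k^2$ for small $k$, so the dimension argument alone cannot close the remaining gap.

*Table 1. Bounds for the scalar critical exponent, and the limiting order $\beta_*$ of the error bound for $\sigma=\delta$.*

| $\Lambda/\lambda$ | $(K-2)/(K+2)$ | $k^2$ | $\beta_*$ |
|---|---|---|---|
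| 9 | 0.20000 | 0.25000 | 0.6000 |
| 25 | 0.42857 | 0.44444 | 0.3846 |
| 100 | 0.66667 | 0.66942 | 0.1980 |
| 10000 | 0.96078 | 0.96079 | 0.0200 |
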